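# Deterministic Polynomial-Time Exact Learning of Weak Classes Implies Lower Bounds for Stronger Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harkins and Hitchcock [13] showed that a deterministic exact learning algorithm for a circuit class yields a lower bound against that same class. For DNF formulas, decision trees, and intersections of halfspaces this gives nothing new, because exponential lower bounds are already known. We show that deterministic polynomial-time exact learners for these classes yield lower bounds against much stronger models. Such a learner for DNF, using equivalence and membership queries, gives a language in E that requires depth-three circuits of size $2^{\Omega(n)}$, logarithmic-depth circuits of size $\Omega(n\log\log n)$, and branching programs with time-space product $\Omega(n^2)$. Such a learner for intersections of halfspaces gives a language in E that is outside $\mathrm{ACC}^0$ and requires depth-two threshold circuits of size $2^{\Omega(n^{1/3})}$. We also prove that all randomized polynomial-time exact learners can be derandomized if and only if E requires exponential-size circuits at almost all lengths.

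## 1 Introduction

We study the circuit lower bounds that follow from learning algorithms in Angluin's model of equivalence and membership queries [3]. Fortnow and Klivans [11] proved that an efficient learner for a class $\mathcal C$ of polynomial-size circuits implies $\mathrm{EXP}^{\mathrm{NP}}\not\subseteq\mathcal C$. Harkins and Hitchcock used betting games to remove the oracle. Learners in this paper are deterministic unless we say otherwise.

**Theorem 1.1.** (Harkins and Hitchcock [13]) *If $\mathcal C\subseteq\mathrm{P/poly}$ is exactly learnable in time $2^{O(n)}$ with at most $2^{n-2}$ equivalence and membership queries, then $\mathrm{EXP}\not\subseteq\mathcal C$.*

Klivans, Kothari, and Oliveira [17] later gave a direct diagonalization with better parameters.

These theorems are meant to explain why learning algorithms are hard to find. They do not explain it for the classes that learning theory has studied most. Parity already requires exponentially large DNF formulas, decision trees, and intersections of halfspaces [15], so a lower bound against the learned class is no obstacle. We therefore ask whether a learner for one of these classes must prove lower bounds that are still open. We show that it must, even when its hypotheses are arbitrary circuits.

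**Theorem 1.2.** *If DNF formulas are exactly learnable in deterministic polynomial time with equivalence and membership queries, then there is a language in $\mathrm E$ that, at all sufficiently large lengths $n$,*

1. *requires depth-three circuits of size $2^{\Omega(n)}$;*
2. *requires size $\Omega(n\log\log n)$ for fan-in-two circuits of depth $a\log n$, for each constant $a$; and*
3. *requires $TS=\Omega(n^2)$ for branching programs of length $T$ with $2^S$ nodes.*

**Theorem 1.3.** *If intersections of halfspaces are exactly learnable in deterministic polynomial time with equivalence and membership queries, then there is a language in $\mathrm E$ that, at all sufficiently large lengths $n$,*

1. *requires $2^{\Omega(n^{1/3})}$ gates for depth-two threshold circuits with arbitrary weights; and*
2. *requires size $2^{n^{\Omega(1)}}$ for $\mathrm{ACC}^0$ circuits of each fixed depth and modulus.*

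*The first conclusion also follows if intersections of $\log m$ halfspaces on $m$ variables are learnable in deterministic polynomial time with equivalence queries alone.*

To our knowledge, none of these five bounds is known for any language in E. The depth-three bound $2^{\Omega(\sqrt n)}$ was only recently improved to $2^{\omega(\sqrt n)}$ [22]. See [19] for further progress and for its relation to Valiant's problem of superlinear bounds at logarithmic depth [25]. Known time-space tradeoffs for Boolean decision problems give only slightly superlinear time [5]. Known bounds for depth-two threshold circuits are polynomial [16,1], and the bounds against $\mathrm{ACC}^0$ are for classes defined using nondeterminism [21].

Decision trees are learnable when both kinds of query are allowed [8]. Removing the membership queries would also prove a new lower bound.

**Theorem 1.4.** *If decision trees are exactly learnable in deterministic polynomial time with equivalence queries alone, then some language in $\mathrm E$ satisfies conclusion 2 of Theorem 1.2.*

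The extra strength comes from running the learner on a different domain. We map an input $x\in\{0,1\}^n$ to a vector of $m=2^{\varepsilon n}$ features. For small $\varepsilon$, a learner that is polynomial in $m$ makes fewer than $2^n$ queries, so we can diagonalize against it on the image of the map. A DNF formula in the features can simulate a depth-three circuit in $x$. Membership queries outside the image do no harm, because the formula can itself recognize those points.

Threshold circuits need a further idea, since there are too many threshold gates to use as features. We prove that every depth-two threshold circuit of size $2^{o(n^{1/3})}$ is an intersection of $o(n)$ polynomial threshold functions of degree $o(n)$ (Theorem 5.2).

Several of our tools are known. The diagonalization is that of [17]. Feature maps are the prediction-preserving reductions of Pitt and Warmuth [23], and Angluin and Kharitonov [4] used formulas that check their own inputs to neutralize membership queries. Related encodings give hardness results for these classes under cryptographic and average-case assumptions [18,10,26]. Those results suggest that the learners in Theorems 1.2–1.4 do not exist. Our theorems assume nothing beyond the learner, and they identify lower bounds that anyone who designs it will have proved. They do not give unconditional lower bounds.

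It is also natural to ask whether lower bounds are enough to obtain deterministic learners. Our last result shows that they are exactly what is needed to remove randomness from exact learning.

**Theorem 1.5.** *The following are equivalent.*

1. *Some language in $\mathrm E$ requires circuits of size $2^{\Omega(n)}$ at all sufficiently large lengths.*
2. *Every concept class family with a randomized polynomial-time exact learner using equivalence and membership queries also has a deterministic one.*

Section 2 gives definitions, and Section 3 carries out the diagonalization. Section 4 treats DNF formulas and decision trees, Section 5 treats halfspaces, and Section 6 proves Theorem 1.5.

## 2 Preliminaries

We write $\Sigma=\{0,1\}$, $\mathrm E=\mathrm{DTIME}(2^{O(n)})$, and $\mathrm{EXP}=\mathrm{DTIME}(2^{n^{O(1)}})$. For a language $B$, the function $B_{=n}:\Sigma^n\to\Sigma$ is its characteristic function at length $n$. Logarithms have base 2. The expression $[\pi]$ is 1 if the statement $\pi$ holds and 0 otherwise.

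### 2.1 Circuits

A *term* is a conjunction of literals on distinct variables, and a *clause* is the negation of a term. A CNF has *width* $w$ if each clause has at most $w$ literals. A *depth-three circuit* is a layered OR-AND-OR or AND-OR-AND circuit over literals, with unbounded fan-in. Gates in a *fan-in-two circuit* may compute arbitrary binary functions. Size is the number of gates. Branching programs are deterministic, and their *length* is the length of a longest path.

A *polynomial threshold function* (PTF) of degree $d$ has the form $[p(x)\ge0]$, where $p$ is a real polynomial of degree at most $d$. A *halfspace*, or *threshold gate*, is a PTF of degree 1. A halfspace on $\Sigma^n$ can always be given integer coefficients of $O(n\log n)$ bits [20]. A *depth-two threshold circuit* is a threshold gate applied to threshold gates. An $\mathrm{ACC}^0$ circuit has constant depth and uses AND, OR, NOT, and $\mathrm{MOD}_\mu$ gates for a constant modulus $\mu$.

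We use three known theorems.

**Theorem 2.1.** (Valiant [25]) *Suppose a directed acyclic graph has $e$ edges and all its paths have fewer than $2^k$ edges. For each integer $1\le r\le k$, one can delete at most $re/k$ edges so that all remaining paths have fewer than $2^{k-r}$ edges.*

**Theorem 2.2.** (Beigel and Tarui [6]) *For each depth and modulus there is a constant $c$ such that every $\mathrm{ACC}^0$ circuit of size $s\ge n$ computes a function $g(p(x))$, where $g:\mathbb Z\to\Sigma$ and $p$ is an integer polynomial of degree at most $(\log s)^c$ whose coefficients have absolute values summing to at most $2^{(\log s)^c}$.*

**Theorem 2.3.** (Impagliazzo and Wigderson [14]) *Assume statement 1 of Theorem 1.5. Given $R$, one can compute in time $R^{O(1)}$ a list of strings on which every circuit of size $R$ has acceptance frequency within $1/20$ of its acceptance probability.*

### 2.2 Exact Learning

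A *concept class family* is a sequence $\mathcal C=\{\mathcal C_m\}$, where $\mathcal C_m$ is a set of Boolean functions on $\Sigma^m$. A learner is given $m$ and interacts with a teacher who holds a target $F\in\mathcal C_m$.

**Definition 2.4.** *A* membership query *is a point $z\in\Sigma^m$, and its answer is $F(z)$. An* equivalence query *is a circuit $h$. Its answer is "yes" if $h$ computes $F$, and otherwise a point where $h$ and $F$ differ. The teacher may choose this point as any function of the interaction so far.*

**Definition 2.5.** *A learner* succeeds *when it receives the answer "yes". It is a* polynomial-time learner *for $\mathcal C$ if, for some constant $c$ and all $m\ge2$, it succeeds within $m^c$ steps for every target in $\mathcal C_m$ and every teacher. A* randomized *polynomial-time learner must do so with probability at least $2/3$ over its private coins.*

We need learners only for the following families on $m$ variables:

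- $\mathsf{DNF}_m$: disjunctions of at most $m^2$ terms;
- $\mathsf{HS}_m$: intersections of at most $m^2$ halfspaces;
- $\mathsf{LogHS}_m$: intersections of at most $\log m$ halfspaces;
- $\mathsf{DT}_m$: decision trees of depth at most $\log m$.

An algorithm whose time is polynomial in the number of variables and the size of the target is a polynomial-time learner for the corresponding family.

## 3 Exact Learning and Feature Maps

We begin with the adversary argument of [17], applied on the image of a map.

**Lemma 3.1.** *Let $\mathcal A$ be a deterministic learner that always succeeds on $\mathcal C_m$ within $t$ steps and $2^n$ queries. Given the table of an injective map $\varphi:\Sigma^n\to\Sigma^m$ and a bit $b$, one can compute in time polynomial in $2^n+m+t$ the table of a function $f:\Sigma^n\to\Sigma$ with the following properties.*

1. *No $F\in\mathcal C_m$ both satisfies $F\circ\varphi=f$ and equals $b$ everywhere outside the image of $\varphi$.*
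2. *If $\mathcal A$ makes only equivalence queries, then no $F\in\mathcal C_m$ satisfies $F\circ\varphi=f$.*

*Proof.* Start with $f$ nowhere defined, and simulate $\mathcal A$ as follows.

- Answer a membership query outside the image of $\varphi$ with $b$.
- On a membership query $\varphi(x)$, set $f(x)=0$ if $f(x)$ is undefined, and answer $f(x)$.
- On an equivalence query $h$, take the least $x$ where $f$ is undefined, set $f(x)=1-h(\varphi(x))$, and return $\varphi(x)$.

Stop when $\mathcal A$ halts, has used $t$ steps, or has made $2^n$ queries. Each query defines at most one value, so an undefined point is available whenever one is needed. Set all remaining values of $f$ to 0.

If a concept $F$ as in either statement existed, all our answers would be legal for the target $F$. Then $\mathcal A$ would have to succeed during the simulation, but we never answer "yes". $\square$

**Theorem 3.2.** *In each case below there are $\delta>0$ and $B\in\mathrm E$ such that the conclusion holds for all large $n$, with $w=\lfloor\delta n\rfloor$.*

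1. *If $\mathsf{DNF}$ has a polynomial-time learner, then $B_{=n}$ is not an OR of at most $2^w$ CNFs of width $w$.*
2. *If $\mathsf{HS}$ has a polynomial-time learner, then $B_{=n}$ is not an AND of at most $2^w$ PTFs of degree $w$.*
3. *If $\mathsf{LogHS}$ has a polynomial-time learner that makes only equivalence queries, then $B_{=n}$ is not an AND of at most $w$ PTFs of degree $w$.*

*Proof.* Let the learner run in time $m^c$. Choose a rational $\delta\in(0,1/2)$ with $c\,\delta\log(2e/\delta)\le1$. Let $\mathcal T$ be the set of terms in $x_1,\dots,x_n$ with at most $w$ literals, including the empty term. Put $m=|\mathcal T|$ and
$$\varphi(x)=(\tau(x))_{\tau\in\mathcal T}.$$
For large $n$ this map is injective, and
$$2^w\le m\le(2en/w)^w\le(2e/\delta)^{\delta n}\le2^{n/c}.$$
Thus the learner uses at most $2^n$ steps. Let $B_{=n}$ be the function given by Lemma 3.1, with $b=1$ in case 1 and $b=0$ otherwise. Then $B\in\mathrm E$.

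A point $z\in\Sigma^{\mathcal T}$ lies in the image of $\varphi$ exactly when the following conditions hold:

- the coordinate of the empty term is 1;
- $z_{\neg x_i}=1-z_{x_i}$ for each $i$;
- $z_\tau=z_{\tau'}\wedge z_u$ for each term $\tau$ with at least two literals, where $u$ is the last literal of $\tau$ and $\tau'$ is the rest.

These conditions form a CNF $V$ with at most $3m$ clauses.

In case 1, suppose $B_{=n}=\bigvee_j\bigwedge_{\tau\in K_j}\neg\tau$, with at most $2^w$ sets $K_j\subseteq\mathcal T$. Then
$$F(z)=\neg V(z)\vee\bigvee_j\bigwedge_{\tau\in K_j}\neg z_\tau$$
is a DNF formula with at most $3m+2^w\le m^2$ terms. It equals 1 outside the image of $\varphi$, and $F\circ\varphi=B_{=n}$. This contradicts Lemma 3.1.

For the other cases, note that every multilinear monomial of degree at most $w$ is a coordinate of $\varphi$. Hence every PTF of degree $w$ equals $H\circ\varphi$ for some halfspace $H$.

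In case 2, suppose $B_{=n}$ is an AND of at most $2^w$ such PTFs. Intersect the corresponding halfspaces with the clauses of $V$, each of which is a halfspace. The result belongs to $\mathsf{HS}_m$, equals 0 outside the image, and agrees with $B_{=n}$ on the image. This again contradicts Lemma 3.1.

In case 3, an AND of at most $w\le\log m$ such PTFs gives a member of $\mathsf{LogHS}_m$ directly, contradicting the second statement of Lemma 3.1. $\square$

## 4 DNF Formulas and Decision Trees

Call a formula *shallow* if it is a complete binary tree of depth $\lfloor\frac12\log n\rfloor$, with arbitrary binary gates and with leaves from $\{0,1,x_1,\dots,x_n\}$. A shallow formula depends on at most $\sqrt n$ variables, and there are at most $(16(n+2))^{\sqrt n}$ of them. Every formula of smaller depth is equivalent to a shallow one. We use Valiant's depth reduction in the following form.

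**Lemma 4.1.** *For each $a\ge1$ there is a constant $r$ such that, for large $n$, every fan-in-two circuit of size $s$ and depth at most $a\log n$ is equivalent to a decision tree of depth at most $1+2rs/\log\log n$ whose queries are shallow formulas.*

*Proof.* Put $k=\lceil\log(a\log n+1)\rceil$ and $r=\lceil\log 8a\rceil$. Then $k\ge\log\log n$ and $2^{k-r}\le\frac12\log n$. By Theorem 2.1, we can delete at most $2rs/k$ wires so that every remaining path has fewer than $2^{k-r}$ edges.

List the sources of the deleted wires in topological order, followed by the output gate. Once the values of the earlier nodes on this list are fixed, the next node is computed from $x$ by a formula of depth at most $2^{k-r}$. The tree queries these formulas in turn. $\square$

*Proof of Theorem 1.2.* Take $\delta$ and $B$ from case 1 of Theorem 3.2, and write $f=B_{=n}$ and $w=\lfloor\delta n\rfloor$. Define $B'\in\mathrm E$ at length $2n+1$ by
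$$B'(x,y,b)=b\oplus f(x\oplus y).$$
At length $2n+2$, use the same function and ignore the last bit. Since $f$ is a restriction of $B'$, it suffices to prove conclusions 2 and 3 for $f$.

*Depth three.* Suppose $B'$ has a depth-three circuit of size $s<(4/3)^w$. By fixing $b$ and any ignored bit, and negating the circuit if necessary, we get an OR-AND-OR circuit of size at most $s$ for $f(x\oplus y)$. Independently for each $i$, replace $(x_i,y_i)$ by a uniformly chosen one of
$$(v_i,0),\qquad(\neg v_i,1),\qquad(0,v_i),\qquad(1,\neg v_i).$$
The resulting circuit computes $f(v)$.

Each literal becomes the constant 1 with probability $1/4$. So a bottom clause that involves more than $w$ indices avoids becoming 1 with probability at most $(3/4)^w$. By a union bound, some substitution makes all such clauses 1. Then $f$ is an OR of at most $s\le2^w$ CNFs of width $w$, a contradiction.

*Logarithmic depth.* Suppose $f$ has a circuit of depth $a\log n$ and size at most $\frac{\delta}{4r}n\log\log n$, with $r$ from Lemma 4.1. For large $n$, the lemma gives a tree of depth at most $w$. The inputs reaching any one leaf are described by a CNF of width $\sqrt n\le w$. Taking the OR over accepting leaves gives a contradiction.

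*Branching programs.* We cut the computation into segments, as in [7]. Suppose a program of length $T$ with $2^S$ nodes computes $f$, and let $k=\lceil T/w\rceil$. For an input, record the nodes reached after $w,2w,\dots,(k-1)w$ steps, where a computation that reaches a sink stays there. There are at most $2^{S(k-1)}$ possible records.

The condition that $w$ steps lead from one given node to another, or to an accepting sink, is computed by a decision tree of depth $w$. It is therefore a CNF of width $w$. Hence the accepted inputs with a given record are described by a CNF of width $w$. By the choice of $B$, we must have $S(k-1)>w$. Since $k-1<T/w$, this gives $TS>w^2$. $\square$

*Proof of Theorem 1.4.* Let the learner for $\mathsf{DT}$ run in time $m^c$, and put $m=2^{\lfloor n/c\rfloor}$. For large $n$ there are fewer than $m$ shallow formulas. Let $\varphi(x)$ list their values on $x$, padded with zeros to length $m$. This map is injective, since each variable is equivalent to a shallow formula.

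Lemma 3.1 gives a language $B\in\mathrm E$ such that $B_{=n}$ is not computed by any decision tree of depth $\lfloor n/c\rfloor$ whose queries are shallow formulas. By Lemma 4.1, a circuit for $B_{=n}$ of depth $a\log n$ and size $s$ satisfies $1+2rs/\log\log n>\lfloor n/c\rfloor$. Thus $s=\Omega(n\log\log n)$. $\square$

## 5 Intersections of Halfspaces

We first replace threshold gates by linear equations. The lemma is known, and we include a short proof.

**Lemma 5.1.** (Hansen and Podolskii [12]) *For every halfspace $g$ on $\Sigma^n$ there are $n^{O(1)}$ affine forms $\ell$, with integer coefficients of $n^{O(1)}$ bits, such that $g(x)=\sum_\ell[\ell(x)=0]$ for all $x\in\Sigma^n$.*

*Proof.* Write $g(x)=[\sum_{i=0}^nc_ix_i\ge0]$, where $x_0=1$, the $c_i$ are integers with $|c_i|<2^b$, and $b=O(n\log n)$. Put $P_j(x)=\sum_i\lfloor c_i/2^j\rfloor x_i$. Then $P_b\le0$ and
$$2P_{j+1}\le P_j\le2P_{j+1}+n+1.$$
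In particular, $P_{j+1}\ge0$ implies $P_j\ge0$.

Consider the event $P_b=0$ and, for $j<b$, the events $P_j\ge0>P_{j+1}$. Exactly one of these occurs when $g(x)=1$, and none occurs when $g(x)=0$. The event for $j$ splits into the disjoint cases $(P_j,P_{j+1})=(u,v)$ with $0\le u\le n$ and $-n\le v\le-1$. Each case is equivalent to the single equation
$$(P_j-u)+(n+1)2^{b+1}(P_{j+1}-v)=0.\qquad\square$$

The next proof combines hashing modulo a random prime with the sampling and interpolation method for probabilistic polynomials [24,2]; see also the probabilistic PTFs of [1]. An exact learner does not tolerate the errors of a probabilistic polynomial. We therefore build a second polynomial that detects every error, and use it to make the errors one-sided.

**Theorem 5.2.** *Let $n\ge2$, let $f:\Sigma^n\to\Sigma$ be computed by a depth-two threshold circuit with $s$ gates, and let $L\ge\log(sn)$ be an integer. Then $f$ is an AND of $\lfloor n/L\rfloor+1$ PTFs of degree $O(Ln^{2/3})$.*

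*Proof.* Applying Lemma 5.1 to the bottom gates gives
$$f(x)=\Big[\theta+\sum_{\ell\in\Lambda}\alpha_\ell\,[\ell(x)=0]\ge0\Big].\tag{5.1}$$
Here $\theta$ and the $\alpha_\ell$ are real, and $\Lambda$ is a set of $sn^{O(1)}=2^{O(L)}$ affine forms with integer coefficients of $n^{O(1)}$ bits.

*The random choices.* Let $a$ be a large absolute integer constant. Choose $p$ uniformly among the first $2^{aL}$ primes, so that $p<2^b$ for $b=2aL$. Independently, choose a sequence $I=(i_1,\dots,i_k)$ of independent uniform elements of $\{1,\dots,n\}$, where $k=\lceil aLn^{2/3}\rceil$. Write $x_I=(x_{i_1},\dots,x_{i_k})$.

For $\ell=c_0+\sum_{i\ge1}c_ix_i$ and $0\le j<b$, let $J_{\ell,j}$ be the set of $i\ge1$ for which bit $j$ of $c_i\bmod p$ is 1. Put $S_{\ell,j}(x)=\sum_{i\in J_{\ell,j}}x_i$. Then
$$\ell(x)\equiv c_0+\sum_{j<b}2^jS_{\ell,j}(x)\pmod p.\tag{5.2}$$
For $u\in\Sigma^k$, let $W_{\ell,j}(u)$ be the set of integers within distance $n^{2/3}$ of the estimate
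$$\frac nk\,\big|\{r: i_r\in J_{\ell,j}\text{ and }u_r=1\}\big|.$$

Call $(p,I)$ *good for $x$* if $S_{\ell,j}(x)\in W_{\ell,j}(x_I)$ for all $\ell$ and $j$, and $p$ divides no nonzero value $\ell(x)$ with $\ell\in\Lambda$. For fixed $x$ and $p$, Hoeffding's inequality shows that each condition $S_{\ell,j}(x)\in W_{\ell,j}(x_I)$ fails with probability at most $2\exp(-2kn^{-2/3})\le2e^{-2aL}$. A nonzero value $\ell(x)$ has only $n^{O(1)}$ prime divisors. So for $a$ large enough, every $x$ satisfies
$$\Pr[(p,I)\text{ is not good for }x]\le|\Lambda|\big(2be^{-2aL}+n^{O(1)}2^{-aL}\big)\le2^{-L}.\tag{5.3}$$

*The polynomials.* Fix $(p,I)$. For each $\ell$ and $u$, interpolate the function
$$(v_0,\dots,v_{b-1})\mapsto\Big[c_0+\sum_j2^jv_j\equiv0\pmod p\Big]$$
on the grid $\prod_jW_{\ell,j}(u)$ by a real polynomial of degree at most $2n^{2/3}$ in each variable. Substituting $S_{\ell,j}(x)$ for $v_j$ gives a polynomial $Q_{\ell,u}(x)$ of degree at most $2bn^{2/3}$. Define
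$$P(x)=\sum_u[x_I=u]\Big(\theta+\sum_\ell\alpha_\ell Q_{\ell,u}(x)\Big),$$
$$Z(x)=\sum_u[x_I=u]\Big(\sum_{\ell,j}\ \prod_{v\in W_{\ell,j}(u)}\big(S_{\ell,j}(x)-v\big)^2+\sum_\ell\big(\ell(x)\,Q_{\ell,u}(x)\big)^2\Big).$$
The indicator $[x_I=u]$ is a polynomial of degree at most $k$. Hence $P$ and $Z$ have degree $O(Ln^{2/3})$. Also $Z\ge0$ on $\Sigma^n$.

Suppose $Z(x)=0$, and let $u=x_I$. The first inner sum shows that every $S_{\ell,j}(x)$ lies in $W_{\ell,j}(u)$. By (5.2), it follows that $Q_{\ell,u}(x)=[p\text{ divides }\ell(x)]$. The second inner sum then forces $Q_{\ell,u}(x)=[\ell(x)=0]$. Therefore (5.1) gives $[P(x)\ge0]=f(x)$.

If $(p,I)$ is good for $x$, then both inner sums vanish for $u=x_I$, so $Z(x)=0$.

*One-sided error.* Since $\Sigma^n$ is finite, there is a real number $\Gamma$ such that $P(x)+\Gamma Z(x)\ge0$ whenever $Z(x)>0$. Let
$$h_{p,I}(x)=[P(x)+\Gamma Z(x)\ge0].$$
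Then $h_{p,I}\ge f$ everywhere, and $h_{p,I}(x)=f(x)$ whenever $(p,I)$ is good for $x$.

Now choose $\lfloor n/L\rfloor+1$ pairs $(p,I)$ independently. By (5.3), the probability that none is good for a given $x$ is less than $2^{-n}$. So some choice contains a good pair for every $x$. The AND of the corresponding functions $h_{p,I}$ equals $f$. $\square$

*Proof of Theorem 1.3.* Under either learning hypothesis, Theorem 3.2 gives $\delta>0$ and $B\in\mathrm E$ such that, for large $n$, the function $B_{=n}$ is not an AND of at most $w=\lfloor\delta n\rfloor$ PTFs of degree $w$. Take $L=\lfloor\varepsilon n^{1/3}\rfloor$, with $\varepsilon>0$ small enough that the degree in Theorem 5.2 is at most $w$. For large $n$ we also have $\lfloor n/L\rfloor+1\le w$. Thus every depth-two threshold circuit for $B_{=n}$ has more than $2^L/n=2^{\Omega(n^{1/3})}$ gates. Allowing wires from the inputs to the top gate changes this bound by at most $n$.

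For conclusion 2, use the same language $B$ from case 2 of Theorem 3.2. Suppose $B_{=n}$ has an $\mathrm{ACC}^0$ circuit of size $s\ge n$, and write it as $g(p(x))$ by Theorem 2.2. Put $D=(\log s)^c$. Squaring, as Klivans and Sherstov do in [18], gives
$$B_{=n}(x)=\bigwedge_{\substack{v\in\mathbb Z,\ |v|\le2^D\\ g(v)=0}}\big[(p(x)-v)^2-1\ge0\big].$$
This is an AND of at most $2^{D+2}$ PTFs of degree at most $2D$. Hence $D=\Omega(n)$, and $s\ge2^{\Omega(n^{1/c})}$. $\square$

We remark that the proofs of Theorems 1.2–1.4 need a polynomial bound only on the number of queries. If the learner makes polynomially many queries and runs in quasipolynomial time, the same lower bounds hold for a language in EXP. If it runs in polynomial time with an oracle $A$, they hold for a language in $\mathrm E^A$. All our classes do have randomized learners with an NP oracle [9]. Derandomizing those algorithms, even for DNF alone, would therefore give depth-three lower bounds of $2^{\Omega(n)}$ for $\mathrm E^{\mathrm{NP}}$.

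## 6 Exact Learning and Derandomization

A pseudorandom generator need not fool the teacher, whose computation is unbounded. In the first half of the next proof, we replace the teacher by a short list of its earlier answers. The second half uses the standard fact that a hitting set defines a hard function.

*Proof of Theorem 1.5.* Assume statement 1. Let $\mathcal A$ be a randomized learner, clocked to run for $t=m^c$ steps, and let $F$ be the target. Since $\mathcal A$ succeeds with positive probability, $F$ has a circuit of size at most $t$.

For a list $X$ of labeled examples and a coin sequence $\rho$, define $\mathrm{Run}(X,\rho)$ as follows. Simulate $\mathcal A$ with coins $\rho$, answering membership queries according to $F$. Answer an equivalence query $h$ with the first entry of $X$ that $h$ misclassifies. If there is no such entry, the run *pauses at $h$*.

For fixed $F$ and $|X|\le10t$, a circuit of size $R=t^{O(1)}$ decides from $\rho$ whether the run pauses. The bound $R$ does not depend on $F$ or $X$. Let $G$ be the list given by Theorem 2.3 for this $R$.

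The deterministic learner starts with $X$ empty and works in rounds. In each round it computes $\mathrm{Run}(X,\rho)$ for every $\rho\in G$, using its own membership queries. It lets $h_\rho$ be the hypothesis at which the run pauses, or the constant 0 if the run does not pause. It submits the majority of the $h_\rho$ as an equivalence query, and appends the counterexample to $X$.

Suppose this learner receives $10t$ counterexamples, forming the list $X^*$. Answering from $X^*$ whenever possible is a legal strategy for a teacher. Hence $\mathrm{Run}(X^*,\rho)$ pauses for at least two thirds of all $\rho$, and so for more than $3/5$ of the entries of $G$. Call these entries good.

For a good $\rho$, the run in each round is an initial segment of $\mathrm{Run}(X^*,\rho)$, and it pauses. Whenever $h_\rho$ misclassifies the new counterexample, the next run pauses at a later query. So each good entry errs in at most $t$ rounds. In every round, however, at least half of the entries err, so more than a tenth of the entries are good and err. Over $10t$ rounds the good entries therefore make more than $t|G|$ errors, a contradiction. The learner thus succeeds within $10t$ rounds, which proves statement 2.

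For the converse we define a particular family. Let $m$ be large, and let $r=\lfloor m/2\rfloor$. Write a point of $\Sigma^m$ as $(b,y,i)$, where $b\in\Sigma$, $y\in\Sigma^r$, and the remaining bits encode an integer $i\ge0$. If $\sigma=\sigma_0\cdots\sigma_{m-1}$ is a padded description of two circuits $C,D$ on $r$ inputs, put
$$F_\sigma(0,y,i)=C(y),\qquad F_\sigma(1,y,i)=D(y)\wedge\sigma_i,$$
where $\sigma_i=0$ for $i\ge m$. Let $\mathcal C_m$ consist of the functions $F_\sigma$ for which $D$ accepts at least half of its inputs.

This family has a randomized polynomial-time learner. It chooses $y$ at random and reads the bits $F_\sigma(1,y,i)$ for $i<m$. If they describe a pair of circuits, it submits the corresponding function as an equivalence query. It succeeds whenever $D(y)=1$, so two attempts succeed with probability at least $3/4$.

By statement 2, the family has a deterministic learner running in some time $m^c$. Given a large $n$, put $m=\lfloor2^{(n-1)/c}\rfloor$, so that $r\ge n$. Let $\bar y$ denote the first $n$ bits of $y$. Simulate the learner for $m^c\le2^{n-1}$ steps, maintaining a set $H\subseteq\Sigma^n$ and a partial function $g$ on $\Sigma^n$, both initially empty.

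- On a membership query $(1,y,i)$, add $\bar y$ to $H$ and answer 0.
- On a membership query $(0,y,i)$, set $g(\bar y)=0$ if it is undefined, and answer $g(\bar y)$.
- On an equivalence query $h$, take the least $x$ where $g$ is undefined. Return $z=(0,x0^{r-n},0)$ and set $g(x)=1-h(z)$.

Finally, set the remaining values of $g$ to 0.

Suppose that $g$ and the characteristic function of $H$ both have circuits of size at most $\sqrt m$. Then $C(y)=g(\bar y)$ and $D(y)=[\bar y\notin H]$ have a joint description $\sigma$ of length $m$. Since $|H|\le2^{n-1}$, we have $F_\sigma\in\mathcal C_m$. All our answers are legal for this target, yet the learner does not succeed, a contradiction.

So one of the two functions requires size greater than $\sqrt m=2^{\Omega(n)}$. Define $B$ at length $n+1$ by $B(0x)=g(x)$ and $B(1x)=[x\in H]$. This language is in E and satisfies statement 1. $\square$
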